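# A Sharp Cross-Loading Threshold for Identification under Selection on Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far two auxiliary measurements may depart from side-specificity before a generalized Roy model loses identification. Treatment depends on both potential outcomes through an unknown smooth rule. Each measurement reveals an unknown nonlinear index of *both* potential outcomes, with unknown and possibly nonclassical error. Let $\lambda_S$ and $\lambda_Q$ bound the ratios of cross-loading to own loading. We prove that the joint law of treatment and the two potential outcomes is point identified if and only if $\lambda_S\lambda_Q<1$. At the threshold, even the sign of the average treatment effect is unidentified. No instrument is used, and the dependence between the potential outcomes is unrestricted. Below the threshold, for bounded outcomes and under uniform regularity bounds, smooth functionals of the latent law are Lipschitz in the observed law and can be estimated at rate $n^{-1/2}$. We also establish identification with Gaussian and other additive errors, and in a $K$-sector model with one measurement per skill.

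**Keywords:** generalized Roy model; selection on gains; auxiliary measurements; cross-loadings; distribution of treatment effects; nonclassical measurement error.

## 1 Introduction

This paper concerns identification when units select into treatment on both potential outcomes and no instrument is available. Hoshino, Shinoda and Otsu (2026a) approach this problem with a response-side measurement $S$ and a baseline-side measurement $Q$, whose roles are exchanged between the treatment arms. They identify mean effects and leave functionals of the joint law of $(Y_1,Y_0)$ outside their framework. In their leading primitive examples, $S$ measures $Y_1$ alone and $Q$ measures $Y_0$ alone. A test score or biomarker, however, will usually respond to both outcomes, by unknown amounts. We ask how much specificity identification requires, and whether it extends to the whole Roy model.

The answer is a threshold. Suppose that $S$ and $Q$ measure unknown indices $g(Y_1,Y_0)$ and $h(Y_1,Y_0)$, and that the analyst can bound the cross-loading ratios:

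$$
\left|\frac{\partial g/\partial y_0}{\partial g/\partial y_1}\right|\le\lambda_S,
\qquad
\left|\frac{\partial h/\partial y_1}{\partial h/\partial y_0}\right|\le\lambda_Q .
$$

The joint law of $(Y_1,Y_0)$ and the selection rule are point identified exactly when $\lambda_S\lambda_Q<1$. It suffices, for example, that each measurement respond uniformly more to its own outcome than to the other. Replacing an exclusion restriction by a bound ordinarily yields partial identification. Here the identified set remains a single point up to the threshold.

The result is outside the scope of existing proxy methods. Proximal causal inference (Miao et al., 2018) can treat $(Y_1,Y_0)$ as the confounder, but then needs a proxy that is complete for the pair. A measurement of one scalar index generally is not. The full-law results of Hu and Schennach (2008), Cunha et al. (2010) and Guo et al. (2026) use several measurements of each latent variable. Carneiro et al. (2003) and Shin (2026) make the potential outcomes independent given repeatedly measured factors. Shingaki and Kuroki (2021) treat binary outcomes using proxies of the four response types. We allow two dependent latent variables and only two scalar measurements in total.

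Shadow-variable methods (D'Haultfoeuille, 2010; Li et al., 2023) require an armwise exclusion restriction that cross-loadings generally violate. Given the observed outcome, each arm resembles the errors-in-variables problem without side information of Reiersøl (1950) and Schennach and Hu (2013). Those results require classical errors and exclude the linear Gaussian case. Our argument covers nonclassical errors and the Gaussian case because it uses the two arms jointly. Table 1 summarizes the comparison.

**Table 1: Auxiliary information and identified objects.**

| Approach | Auxiliary information | Identified object |
|---|---|---|
| Proximal inference | Two proxies for the entire confounder | Marginal effects |
| Shadow variable | A variable excluded from selection given one outcome | Law or mean of that outcome |
| Factor models | Several measurements per factor | Joint law |
| Hoshino et al. (2026a) | Two side-specific measurements | Marginal effects |
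| This paper | Two measurements with unknown cross-loadings | Joint law and selection rule, if and only if $\lambda_S\lambda_Q<1$ |

The proof turns role reversal into a contraction. Given two structures that fit the data, we remove the noise from $S$ according to the first and the noise from $Q$ according to the second. Passing from one arm to the other and back then produces a functional equation whose underlying map contracts by $\lambda_S\lambda_Q$. The idea of role reversal is due to Hoshino et al. (2026a). Iteration to a fixed point appears in the different setting of Torgovitsky (2015) and D'Haultfoeuille and Février (2015), and the series that solves our equation is classical (Kuczma, 1968).

The paper makes three contributions. First, it establishes the sharp threshold (Theorem 1) and extends its sufficiency to additive errors of arbitrary smoothness (Theorem 2). Second, it proves Lipschitz stability and root-$n$ estimability, although the loadings, errors and selection rule are all nonparametric (Theorem 3 and Corollary 1). Third, it identifies a $K$-sector model from $K$ measurements (Theorem 4).

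These findings contrast with Hoshino et al. (2026b), who show that the identification result of Heckman and Honoré (1990) is lost at first order when deterministic sorting is relaxed. Our results have a cost relative to the high-level conditions of Hoshino et al. (2026a): we exclude direct effects of the measurements on treatment and, outside Theorem 4, require a smooth selection rule.

Section 2 sets out the model, Section 3 proves identification, Section 4 treats estimation, and Section 5 concludes. The Appendix contains a further counterexample and the multi-sector result.

## 2 Model and identification framework

Write $\mathbf Y=(Y_1,Y_0)\in\mathbb R^2$. We observe

$$
O=(D,Y,S,Q),\qquad D\in\{0,1\},\qquad Y=DY_1+(1-D)Y_0,
$$

where $S$ and $Q$ take values in standard Borel spaces. Covariates are suppressed, since the identification results apply at each covariate value. A *structure* $\theta$ is a law of $(D,\mathbf Y,S,Q)$ together with the functions named below, and $P_\theta$ is the implied law of $O$.

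We write $\partial_d=\partial/\partial y_d$. A function is *regular* if it is infinitely differentiable and each partial derivative of order at least one is bounded.

**Assumption 1** (Measurement). *$D$, $S$ and $Q$ are mutually independent given $\mathbf Y$.*

**Assumption 2** (Selection). *$\mathbb P(D=1\mid\mathbf Y)=\operatorname{expit}\ell(\mathbf Y)$ for a regular function $\ell$. Either (i) $\ell$ is bounded and $\mathbb E|Y|^k<\infty$ for all $k$, or (ii) $\mathbb Ee^{k|Y|}<\infty$ for all $k$.*

Case (i) imposes strict overlap. Case (ii) includes logistic selection on Gaussian outcomes. The law of $\mathbf Y$ may have any support and need not have a density.

**Assumption 3** (Index representers). *(i) There are regular functions $g,h$ with $\inf\partial_1g>0$ and $\inf\partial_0h>0$, and jointly measurable functions $b_\xi(s)$ and $c_\xi(q)$, bounded for each $\xi\in\mathbb R$, such that*

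$$
\mathbb E[b_\xi(S)\mid\mathbf Y]=e^{i\xi g(\mathbf Y)},\qquad
\mathbb E[c_\xi(Q)\mid\mathbf Y]=e^{i\xi h(\mathbf Y)} .
$$

*(ii) For some $C$ and $m$, $|b_\xi|,|c_\xi|\le C(1+|\xi|)^m$.*

We take $b_0=c_0=1$ without loss of generality.

**Assumption 4** (Cross-loadings). *$|\partial_0g|\le\lambda_S\,\partial_1g$ and $|\partial_1h|\le\lambda_Q\,\partial_0h$.*

Let $\mathcal M(\lambda_S,\lambda_Q)$ be the class of structures satisfying Assumptions 1–4. The analyst knows $\lambda_S$ and $\lambda_Q$ and nothing else about $\ell,g,h$ or the representers.

**Remark 1** (Primitive cases). Assumption 3 holds for $S$ in each of the following cases, and symmetrically for $Q$.

(a) $S=k(g(\mathbf Y)+\varepsilon)$, where $k$ is an unknown Borel injection and $\varepsilon$ is independent of $\mathbf Y$, with characteristic function satisfying $|\phi_\varepsilon(\xi)|\ge c(1+|\xi|)^{-m}$. Take $b_\xi=e^{i\xi k^{-1}}/\phi_\varepsilon(\xi)$.

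(b) $S$ is drawn from an unknown Markov kernel $\Pi(g(\mathbf Y),\cdot)$ on $\mathbb R$ with $\inf_u\Pi(u,\{u\})>1/2$. Incorrect reports are otherwise arbitrary. Then $\|I-\Pi\|<1$ on bounded functions, and we take $b_\xi=\Pi^{-1}e^{i\xi\cdot}$.

(c) The law of $S$ depends on $\mathbf Y$ through $g(\mathbf Y)$, which takes finitely many values, and the conditional laws are linearly independent.

The next result shows why the observed representer equation of Hoshino et al. (2026a) is unavailable under cross-loadings.

**Proposition 1** (Observed representers force side-specificity). *Under Assumptions 1, 2 and 3(i), if $b(S)$ is integrable and $\mathbb E[D\{Y-b(S)\}\mid Y,Q]=0$, then $\mathbb E[b(S)\mid\mathbf Y]=Y_1$.*

*Proof.* Multiplying the equation by $e^{i\omega Y}c_\kappa(Q)$ gives

$$
\mathbb E\big[\operatorname{expit}\{\ell(\mathbf Y)\}\,\{Y_1-\mathbb E[b(S)\mid\mathbf Y]\}\,e^{i\omega Y_1+i\kappa h(\mathbf Y)}\big]=0
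$$

for all $\omega,\kappa$. Since $(y_1,h(y))$ determines $y$, uniqueness of Fourier transforms gives the claim. □

In particular, the equation has no solution when $\mathbf Y$ has a density and $S=Y_1-\rho Y_0+\varepsilon$ with independent error, however small $\rho\ne0$ may be.

### 2.1 Role reversal between two structures

Assume $\lambda_S\lambda_Q<1$. Let $\theta$ and $\tilde\theta$ satisfy Assumptions 1, 2, 3(i) and 4, with $P_\theta=P_{\tilde\theta}$. We evaluate one representer from each structure under the other:

$$
\beta(y,\xi)=\tilde{\mathbb E}[b_\xi(S)\mid\mathbf Y=y],\qquad
\gamma(y,\kappa)=\mathbb E[\tilde c_\kappa(Q)\mid\mathbf Y=y].
$$

If $\alpha(Y)$ is integrable, the statistic $1\{D=d\}\alpha(Y)b_\xi(S)\tilde c_\kappa(Q)$ has the same mean under both structures. By Assumption 1,

$$
\mathbb E\big[1\{D=d\}\alpha(Y_d)e^{i\xi g(\mathbf Y)}\gamma(\mathbf Y,\kappa)\big]
=\tilde{\mathbb E}\big[1\{D=d\}\alpha(Y_d)\beta(\mathbf Y,\xi)e^{i\kappa\tilde h(\mathbf Y)}\big]. \tag{1}
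$$

Call the ordered pair $(\theta,\tilde\theta)$ *tempered* if $\beta$ and $\gamma$ grow at most polynomially in the frequency, uniformly in $y$. This is automatic under Assumption 3(ii). For a tempered pair, and with the convention $\varphi(u)=\int\hat\varphi(\xi)e^{i\xi u}d\xi$, define the Schwartz distributions

$$
\beta_y(\varphi)=\int\hat\varphi(\xi)\beta(y,\xi)\,d\xi,\qquad
\gamma_y(\varphi)=\int\hat\varphi(\kappa)\gamma(y,\kappa)\,d\kappa .
$$

When the two structures coincide, these are the point masses at $g(y)$ and $\tilde h(y)$.

Set $w(t)=e^{1+|t|}$ if $Y$ has all exponential moments. Otherwise set $w(t)=2+|t|$; in this case both $\ell$ and $\tilde\ell$ are bounded. Write $z=(u,v)$. Let $\mathcal F$ consist of the smooth functions $F(t,z)$ that vanish for $z$ outside a compact set and have every derivative, including that of order zero, bounded by some power of $w(t)$. Denote the smallest such compact set by $\mathcal K(F)$. On $\mathcal F$, define

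$$
Z_1(F)=\tilde{\mathbb E}\big[D\,\beta_{\mathbf Y}\{F(Y_1,\cdot,\tilde h(\mathbf Y))\}\big],\qquad
Z_0(F)=\mathbb E\big[(1-D)\,\gamma_{\mathbf Y}\{F(Y_0,g(\mathbf Y),\cdot)\}\big].
$$

Define $G$ and $H$ by $g(G(u,t),t)=u$ and $\tilde h(t,H(v,t))=v$. By the implicit function theorem they are regular, with $|\partial_tG|\le\lambda_S$ and $|\partial_tH|\le\lambda_Q$. The operators

$$
T_1F(t,z)=e^{\ell(G(u,t),t)}F(G(u,t),z),\qquad
T_0F(t,z)=e^{-\tilde\ell(t,H(v,t))}F(H(v,t),z)
$$

therefore map $\mathcal F$ into itself and preserve $\mathcal K(F)$.

**Lemma 1** (Role reversal). *For a tempered pair and every $F\in\mathcal F$,*

$$
Z_1(F)=Z_0(T_1F),\qquad Z_0(F)=Z_1(T_0F).
$$

*Proof.* In (1), take $\alpha(t)=\hat F(t,\xi,\kappa)$, the Fourier transform in $z$, and integrate over $(\xi,\kappa)$. For every $N$, $|\hat F|$ is bounded by a power of $w(t)$ times $(1+|\xi|+|\kappa|)^{-N}$. Fubini's theorem thus gives

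$$
\mathbb E\big[1\{D=d\}\gamma_{\mathbf Y}\{F(Y_d,g(\mathbf Y),\cdot)\}\big]
=\tilde{\mathbb E}\big[1\{D=d\}\beta_{\mathbf Y}\{F(Y_d,\cdot,\tilde h(\mathbf Y))\}\big]. \tag{2}
$$

For $d=1$ the right side is $Z_1(F)$. On the left, replace $D$ by $(1-D)e^{\ell(\mathbf Y)}$, which has the same conditional mean given $\mathbf Y$, and write $Y_1=G(g(\mathbf Y),Y_0)$. The result is $Z_0(T_1F)$. For $d=0$ the left side is $Z_0(F)$. On the right, replace $1-D$ by $De^{-\tilde\ell(\mathbf Y)}$ and write $Y_0=H(\tilde h(\mathbf Y),Y_1)$. □

## 3 Identification

We retain the setting of Section 2.1. Fix $\lambda\in(\lambda_S\lambda_Q,1)$, and put

$$
L=\log(1/\lambda)>0,\qquad \delta=\ell-\tilde\ell .
$$

The map $t\mapsto H(v,G(u,t))$ is a contraction. Hence the curves $\{g=u\}$ and $\{\tilde h=v\}$ meet in exactly one point $y^*(z)$. The map $y^*$ is regular and is the inverse of $y\mapsto(g(y),\tilde h(y))$. Call $\mathcal D_d=\{(t,z):t=y_d^*(z)\}$ the *diagonal* of arm $d$.

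The first step shows that $Z_d$ annihilates functions that vanish sufficiently fast on the diagonal.

**Lemma 2** (Vanishing). *Let the pair be tempered and let $J\ge1$ be an integer. Suppose $R\in\mathcal F$ satisfies $\partial_t^jR=0$ on $\mathcal D_d$ for $0\le j<J$, and $\delta\circ y^*<JL$ on $\mathcal K(R)$. Then $Z_d(R)=0$. In particular, $Z_d(R)=0$ for every $R\in\mathcal F$ that vanishes near $\mathcal D_d$.*

*Proof.* Take $d=0$ and write $t^*=y_0^*$. Lemma 1 gives $Z_0=Z_0\circ T$ for $T=T_1T_0$, where

$$
TF(t,z)=e^{a(t,z)}F(\sigma(t,z),z),
$$

$$
\sigma=H(v,G(u,t)),\qquad a=\ell(G(u,t),t)-\tilde\ell(G(u,t),\sigma).
$$

Both $\sigma$ and $a$ are regular, and $a(t^*(z),z)=\delta(y^*(z))$. It suffices to prove that $F=\sum_{n\ge0}T^nR$ belongs to $\mathcal F$, because then $R=F-TF$. Below, $z\in\mathcal K(R)$. The constants $C$ and $k$ may depend on the order of differentiation but not on $n$.

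Let $t_0=t$, $t_{n+1}=\sigma(t_n,z)$ and $x_n=t_n-t^*(z)$. We claim that for every multi-index $\alpha$ in $(t,z)$,

$$
|\partial^\alpha x_n|\le C\lambda^nw(t)^k. \tag{3}
$$

Write $x_{n+1}=s(x_n,z)$. The function $s$ is regular, with $s(0,z)=0$ and $|\partial_xs|\le\lambda_S\lambda_Q$. This gives (3) for $\alpha=0$. It also shows that each derivative of $s$ in $z$ alone is $O(|x|)$.

For $|\alpha|\ge1$, the chain rule expresses $\partial^\alpha x_{n+1}-\partial_xs\,\partial^\alpha x_n$ as a finite sum. Each term is either a derivative of $s$ in $z$ alone, or a bounded multiple of a nonempty product of lower-order derivatives of $x_n$. By induction on $|\alpha|$,

$$
|\partial^\alpha x_{n+1}|\le\lambda_S\lambda_Q|\partial^\alpha x_n|+C\lambda^nw(t)^k .
$$

Since $\lambda_S\lambda_Q<\lambda$, this proves (3).

Now $T^nR=e^{a_n}R(t_n,z)$, where $a_n=\sum_{j<n}a(t_j,z)$. By (3), derivatives of $a_n$ of positive order are bounded by $Cn\,w(t)^k$. Moreover,

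$$
|a_n-n\delta(y^*(z))|\le C\sum_j\lambda^j|x_0|\le C(1+|t|).
$$

If $\ell$ and $\tilde\ell$ are bounded, this improves to $C\sum_j\min(1,\lambda^j|x_0|)\le C\log(2+|t|)$. For either choice of $w$, therefore, $e^{a_n}\le e^{n\delta(y^*(z))}w(t)^k$.

Finally, Taylor's formula gives $R=(t-t^*(z))^JR_J$ with $R_J\in\mathcal F$, and $|t_n|\le|t|+C$. Combining these facts with Leibniz's rule,

$$
|\partial^\alpha T^nR|\le C(1+n)^{|\alpha|}q^nw(t)^k,\qquad
q=\max_{\mathcal K(R)}e^{\delta\circ y^*-JL}<1. \tag{4}
$$

The series and all its derivatives converge, and $F\in\mathcal F$.

For $d=1$, use $T_0T_1$. Its contraction is $t\mapsto G(u,H(v,t))$, and its log-weight at the fixed point is again $\delta(y^*(z))$. The last assertion follows by taking $J$ large. □

Where the two selection rules are not too far apart, Lemma 2 determines $Z_0$ and $Z_1$ completely.

**Lemma 3** (Evaluation). *Let the pair be tempered. If $R\in\mathcal F$ and $\delta\circ y^*<L$ on $\mathcal K(R)$, then*

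$$
Z_0(R)=\mathbb E[(1-D)R(Y_0,g(\mathbf Y),\tilde h(\mathbf Y))],\qquad
Z_1(R)=\tilde{\mathbb E}[D\,R(Y_1,g(\mathbf Y),\tilde h(\mathbf Y))].
$$

*Proof.* We treat $Z_0$; the other formula follows by exchanging the two arms, measurements and structures. The diagonal $\mathcal D_0$ is the graph of $V(t,u)=\tilde h(G(u,t),t)$. Let $f(t,u)=R(t,u,V(t,u))$. Its support is compact, since it lies in the image of $\mathcal K(R)$ under $z\mapsto(y_0^*(z),u)$.

Choose $\chi\in C_c^\infty(\mathbb R)$ equal to one near $V(\operatorname{supp}f)$. Choose $\zeta\in C_c^\infty(\{\delta\circ y^*<L\})$ equal to one near $\mathcal K(R)$. Writing $f\chi$ for $f(t,u)\chi(v)$,

$$
R-f\chi=\zeta(R-f\chi)-(1-\zeta)f\chi. \tag{5}
$$

The first term vanishes on $\mathcal D_0$, so Lemma 2 applies with $J=1$. The second vanishes near $\mathcal D_0$. Indeed, near a diagonal point with $z\in\mathcal K(R)$ we have $\zeta=1$, and near any other diagonal point we have $f=0$. Hence $Z_0(R)=Z_0(f\chi)$.

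By (2),

$$
Z_0(f\chi)=\tilde{\mathbb E}\big[(1-D)\chi(\tilde h(\mathbf Y))\,\beta_{\mathbf Y}\{f(Y_0,\cdot)\}\big].
$$

This equals $Z_0(R)$ for every admissible $\chi$. Letting $\chi\uparrow1$ and using dominated convergence,

$$
Z_0(R)=\tilde{\mathbb E}[(1-D)\beta_{\mathbf Y}\{f(Y_0,\cdot)\}]=\mathbb E[(1-D)f(Y_0,g(\mathbf Y))].
$$

The last equality is (1) at $\kappa=0$ with $\alpha(t)=\hat f(t,\xi)$, integrated over $\xi$. Since $V(Y_0,g(\mathbf Y))=\tilde h(\mathbf Y)$, this is the stated formula. □

Lemma 3 restricts $\ell-\tilde\ell$ from one side only. Applying it in both orders therefore covers the whole plane.

**Proposition 2** (Global uniqueness). *If $(\theta,\tilde\theta)$ and $(\tilde\theta,\theta)$ are both tempered, then $(D,\mathbf Y)$ has the same law under the two structures.*

*Proof.* Let $\psi\in C_c^\infty(\{\delta<L\})$ and $F(t,z)=\psi(y^*(z))$. By Lemmas 1 and 3,

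$$
\tilde{\mathbb E}[D\psi(\mathbf Y)]=Z_1(F)=Z_0(T_1F)=\mathbb E[(1-D)e^{\ell(\mathbf Y)}\psi(\mathbf Y)]=\mathbb E[D\psi(\mathbf Y)].
$$

Likewise, $Z_0(F)=Z_1(T_0F)$ gives $\mathbb E[(1-D)\psi(\mathbf Y)]=\tilde{\mathbb E}[(1-D)\psi(\mathbf Y)]$. The two laws thus agree on $\{\delta<L\}$. Interchanging the structures, they also agree on $\{-\delta<L\}$. These two open sets cover $\mathbb R^2$. □

We can now state the main result.

**Theorem 1** (Sharp cross-loading threshold).

*(i) If $\lambda_S\lambda_Q<1$, the law of $(D,Y_1,Y_0)$ is identified in $\mathcal M(\lambda_S,\lambda_Q)$.*

*(ii) If $\lambda_S\lambda_Q\ge1$, then $\mathcal M(\lambda_S,\lambda_Q)$ contains two observationally equivalent structures with the same selection rule, strict overlap, and average treatment effects of opposite signs.*

*Proof.* Part (i) follows from Proposition 2, since Assumption 3(ii) makes every pair tempered.

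For (ii), start from a reference law $\mathbb P^\circ$ under which $S,Q,N$ are independent. Let $S$ and $Q$ be standard Laplace, and let $N$ equal $-1,0,1$ with probabilities $0.1,0.8,0.1$. Put

$$
Y_1=S+Q+N,\qquad Y_0^\pm=\lambda_Q(Q-S\pm N),\qquad \omega(y)=1+\tfrac12\tanh y .
$$

Give $(S,Q,N,D)$ the density $\omega(Y_1)/2$ on $\{D=1\}$ and $1/2$ on $\{D=0\}$ relative to $\mathbb P^\circ$. This is a probability law by symmetry of $Y_1$. Let $\theta^\pm$ have potential outcomes $(Y_1,Y_0^\pm)$.

Take

$$
g(y)=\tfrac12(y_1-y_0/\lambda_Q),\qquad h(y)=\tfrac12(y_1+y_0/\lambda_Q).
$$

The cross-loading ratios are $1/\lambda_Q\le\lambda_S$ and $\lambda_Q$. The indices equal $(S,Q+N)$ under $\theta^+$ and $(S+N,Q)$ under $\theta^-$.

The density depends only on $(D,Y_1)$, so the law of $(S,Q)$ given $(D,\mathbf Y)$ is its reference law given $\mathbf Y$. One measurement is a function of $\mathbf Y$. Assumption 1 follows, and Assumption 2(i) holds with $\ell=\log\omega(y_1)$. The other measurement is drawn from a kernel depending only on its index, and equals that index with conditional probability at least $0.8/(0.8+0.2e)>1/2$. Remark 1(b) gives Assumption 3.

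On $\{D=1\}$ the two structures produce the same observation. On $\{D=0\}$ they produce the same law, because $N$ is symmetric and independent of $(S,Q)$ there. Yet

$$
\mathbb EY_0^+-\mathbb EY_0^-=\lambda_Q\,\mathbb E^\circ[N\omega(S+Q+N)]>0,
$$

since $\omega$ is strictly increasing. Adding a suitable common constant to $Y_0^\pm$ gives the two average effects opposite signs. □

Part (i) identifies the distribution of gains, the fraction who benefit, and the selection probability $\mathbb P(D=1\mid Y_1,Y_0)$ almost surely. Appendix A.1 shows that Assumption 2 cannot be weakened to smoothness and positivity of the selection probabilities.

Assumption 3(ii) generally fails for Gaussian errors. When errors are additive, a second contraction, now in the frequency domain, makes it unnecessary.

**Theorem 2** (Additive errors). *Let $\lambda_S\lambda_Q<1$. Consider the structures satisfying Assumptions 2 and 4 in which $\mathbf Y$ has a bounded density and*

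$$
S=g(\mathbf Y)+\varepsilon,\qquad Q=h(\mathbf Y)+\eta .
$$

*Here $g,h$ are regular with $\inf\partial_1g>0$ and $\inf\partial_0h>0$. The variables $\varepsilon$, $\eta$ and $(D,\mathbf Y)$ are mutually independent, and the unknown characteristic functions $\phi_\varepsilon,\phi_\eta$ have no real zeros. The law of $(D,Y_1,Y_0)$ is identified in this class.*

*Proof.* Assumptions 1 and 3(i) hold with $b_\xi(s)=e^{i\xi s}/\phi_\varepsilon(\xi)$ and $c_\kappa(q)=e^{i\kappa q}/\phi_\eta(\kappa)$. For two observationally equivalent structures,

$$
\beta(y,\xi)=\mu(\xi)e^{i\xi\tilde g(y)},\qquad
\gamma(y,\kappa)=\nu(\kappa)e^{i\kappa h(y)},
$$

where $\mu=\phi_{\tilde\varepsilon}/\phi_\varepsilon$ and $\nu=\phi_\eta/\phi_{\tilde\eta}$. We show that the pair is tempered in both orders.

Let $f_d$ be the subdensity of $\mathbf Y$ on $\{D=d\}$, and let $\Phi_{d,t}(\xi,\kappa)$ be the integral of $e^{i\xi g+i\kappa h}f_d$ along the line $y_d=t$. By (1) and continuity, for almost every $t$ the slices of $f_d$ and $\tilde f_d$ are integrable and

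$$
\nu(\kappa)\Phi_{d,t}(\xi,\kappa)=\mu(\xi)\tilde\Phi_{d,t}(\xi,\kappa)\quad\text{for all }\xi,\kappa. \tag{6}
$$

Choose a point $y$ such that both coordinate lines through it have these properties, and such that $y$ lies in the support of the slice of $f_d$ on each. Almost every point under $\theta$ qualifies. Put

$$
\rho_1=|\partial_0g/\partial_0h|(y),\qquad \rho_0=|\partial_1h/\partial_1g|(y).
$$

Define $\tilde y,\tilde\rho_1,\tilde\rho_0$ in the same way under $\tilde\theta$. Since $\rho_1\rho_0\tilde\rho_1\tilde\rho_0<1$, we may order the structures so that $\tilde\rho_1\rho_0<1$. Fix $r>\tilde\rho_1$ and $r'>\rho_0$ with $rr'<1$.

On the line $y_1=t=\tilde y_1$, change variables to $v=\tilde h$:

$$
\tilde\Phi_{1,t}(\xi,\kappa)=\int e^{i\xi u(v)+i\kappa v}k(v)\,dv,\qquad |u'(\tilde h(\tilde y))|=\tilde\rho_1 .
$$

Here $k\ge0$ is bounded and integrable. The function $\Phi_{1,t}$ has a representation of the same form. By Plancherel's theorem, $\|\Phi_{1,t}(\xi,\cdot)\|_2$ is finite and independent of $\xi$.

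Take a smooth bump $\chi\ge0$, positive at $\tilde h(\tilde y)$, with $|u'|<r$ on its compact support. Let $a_\xi$ be the Fourier transform of $\chi e^{-i\xi u}$. Then $\|a_\xi\|_2$ is constant, and

$$
\int a_\xi(\kappa)\tilde\Phi_{1,t}(\xi,\kappa)\,d\kappa=\int\chi k>0.
$$

For $|\kappa|\ge r|\xi|$, the phase $\xi u(v)+\kappa v$ has derivative at least $c|\kappa|$ in modulus on $\operatorname{supp}\chi$, and its higher derivatives are $O(|\kappa|)$. Two integrations by parts give $|a_\xi(\kappa)|\le C\kappa^{-2}$. For large $|\xi|$, these frequencies contribute at most half of the last integral in modulus. Multiplying by $|\mu(\xi)|$, and using (6) and Cauchy–Schwarz, gives

$$
|\mu(\xi)|\le C\max_{|\kappa|\le r|\xi|}|\nu(\kappa)| .
$$

This extends to all $\xi$ because $\mu$ is continuous and $\nu(0)=1$. The same argument on the control line through $y$ gives $|\nu(\kappa)|\le C\max_{|\xi|\le r'|\kappa|}|\mu(\xi)|$. Hence $M(x)=\max_{|\xi|\le x}|\mu(\xi)|$ satisfies $M(x)\le CM(rr'x)$. Iterating shows that $\mu$, and then $\nu$, grows polynomially. Thus $(\theta,\tilde\theta)$ is tempered.

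Now let $\varphi\in C_c^\infty(\mathbb R)$ vanish near $\tilde h(y)$. Apply the last assertion of Lemma 2 to $f(t,u)\varphi(v)$, where $f\ge0$ is a bump shrinking to $(y_0,g(y))$. Since $\gamma_x(\varphi)$ is continuous in $x$ and $y$ lies in the support of $\mathbf Y$, which we may assume in choosing $y$, we obtain $\gamma_y(\varphi)=0$. Thus $\gamma_y$ is supported at one point, and $\nu(\kappa)$ is $e^{ic\kappa}$ times a polynomial, with $c$ real. As $\nu$ has no real zeros, $1/\nu$ is bounded. The same argument with $Z_1$ shows that $1/\mu$ is bounded. These are the multipliers of the reversed pair, so Proposition 2 applies. □

**Remark 2** (The shared-baseline design). Theorem 2 covers the Gaussian designs of Hoshino et al. (2026a, Section 5 and Appendix A.14). Up to intercepts, these have $g=y_1-\rho y_0$ and $h=y_0$, so the product of the cross-loading ratios is zero. The entire Roy model is identified there, without knowledge of linearity, normality or the form of the selection index.

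## 4 Estimation and inference

For bounded outcomes, the proof of Proposition 2 uses equality of the observed laws only through finitely many applications of an integrated moment identity. This yields a quantitative form of identification.

Fix $\lambda_S\lambda_Q<1$, an exponent $m$ and constants $B=(B_0,B_1,\ldots)$. Let $\|\cdot\|_{BL}$ denote the larger of the supremum norm and the Lipschitz constant.

**Assumption 5** (Uniform bounds). *$\mathbf Y\in[0,1]^2$. The measurements are real, with $\mathbb E|S|^5+\mathbb E|Q|^5\le B_0$ and $\|b_\xi\|_{BL},\|c_\xi\|_{BL}\le B_0(1+|\xi|)^m$. Further, $\partial_1g,\partial_0h\ge1/B_0$ and $|g(0)|,|h(0)|,|\ell(0)|\le B_0$. Derivatives of $g,h,\ell$ of order $j\ge1$ are bounded by $B_j$.*

Let $\mathcal M_B\subset\mathcal M(\lambda_S,\lambda_Q)$ be the resulting class. For observed laws $P$ and $\tilde P$, define

$$
\Delta(P,\tilde P)=\sup\Big|\int1\{D=d\}\,\alpha(Y)b(S)c(Q)\,d(P-\tilde P)\Big|,
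$$

where the supremum is over $d$ and real functions $\alpha,b,c$ of $BL$ norm at most one. Let $\|\psi\|_r$ be the $C^r$ norm on $[-1,2]^2$.

**Theorem 3** (Lipschitz stability). *There are constants $C$ and $r$, depending only on $(\lambda_S,\lambda_Q,m,B)$, such that for all $\theta,\tilde\theta\in\mathcal M_B$, both $d$, and every smooth $\psi$,*

$$
\big|\mathbb E[1\{D=d\}\psi(\mathbf Y)]-\tilde{\mathbb E}[1\{D=d\}\psi(\mathbf Y)]\big|
\le C\|\psi\|_r\,\Delta(P_\theta,P_{\tilde\theta}).
$$

*Proof.* Write $\Delta=\Delta(P_\theta,P_{\tilde\theta})$. The two sides of (1) now differ by at most $C\Delta\|\alpha\|_{BL}(1+|\xi|)^m(1+|\kappa|)^m$, with the norm of $\alpha$ taken on $[0,1]$. After integration, (2), Lemma 1 and the identity at $\kappa=0$ in Lemma 3 hold up to $C\Delta$ times a fixed finite-order smooth norm of the test function, provided its $z$-support lies in a fixed compact set.

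It remains to choose uniformly bounded test functions. Multiply $\psi$ by a fixed cutoff equal to one on $[0,1]^2$ and supported in $(-1,2)^2$. Let $\varpi$ be smooth, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Split

$$
\psi=\psi\,\varpi(4\delta/L)+\psi\,\{1-\varpi(4\delta/L)\}.
$$

The first piece is supported in $\{\delta\le L/4\}$. The second is supported in $\{-\delta\le0\}$ and is treated in the same way with the structures interchanged.

For the first piece, follow Proposition 2 and Lemma 3. Take $\zeta$ to be $\varpi(4(\delta\circ y^*)/L-2)$ times a fixed, sufficiently wide cutoff. Take $\chi$ fixed and wide enough also to equal one on $\tilde h([0,1]^2)$, so that no limit in $\chi$ is needed. By Assumption 5, all $z$-supports lie in a fixed compact set, on which $\delta\circ y^*$ is uniformly bounded.

For the first term of (5), the ratio in (4) satisfies $q\le e^{-L/4}$. For the second, a fixed $J$ gives the same bound. The other constants in (4) involve only finitely many derivatives of the test function and of $g,\tilde h,\ell,\tilde\ell$. Each of the finitely many functions to which the approximate identities are applied therefore has the required norm at most $C\|\psi\|_r$, for fixed $r$. Adding the errors proves the theorem. □

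Stability justifies a minimum-distance estimator. Given the empirical law $P_n$ of $n$ independent observations, choose $\hat\theta\in\mathcal M_B$ with

$$
\Delta(P_n,P_{\hat\theta})\le\inf_{\theta\in\mathcal M_B}\Delta(P_n,P_\theta)+n^{-1/2}.
$$

**Corollary 1** (Root-$n$ estimation). *Suppose the true law of $(D,\mathbf Y,S,Q)$ satisfies the support and moment bounds of Assumption 5 and lies within total variation distance $\epsilon\ge0$ of some $\theta\in\mathcal M_B$. Then*

$$
\sup_{d,\ \|\psi\|_r\le1}\big|\mathbb E_{\hat\theta}[1\{D=d\}\psi(\mathbf Y)]-\mathbb E[1\{D=d\}\psi(\mathbf Y)]\big|
$$

*has outer expectation at most $C(n^{-1/2}+\epsilon)$, where $C$ depends only on the class.*

*Proof.* Let $P$ be the true observed law. The triangle inequality gives

$$
\Delta(P_{\hat\theta},P_\theta)\le2\Delta(P_n,P)+4\epsilon+n^{-1/2}.
$$

By Theorem 3, it suffices to show that $\mathbb E\Delta(P_n,P)\le Cn^{-1/2}$.

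Put $k_x(s)=1\{0<x\le s\}-1\{s<x\le0\}$. Adjoin a point $*$ with $k_*=1$ and $|*|=0$, and let $\Lambda$ be Lebesgue measure plus a unit mass at $*$. Every function of $BL$ norm at most one has the form $\int a(x)k_x\,\Lambda(dx)$ with $|a|\le1$. Hence

$$
\Delta(P_n,P)\le\sum_d\int\big|(P_n-P)[1\{D=d\}k_{x_1}(Y)k_{x_2}(S)k_{x_3}(Q)]\big|\,\Lambda^{\otimes3}(dx).
$$

The integrand vanishes unless $x_1\in[0,1]\cup\{*\}$. By the variance bound and Markov's inequality, its mean is at most $Cn^{-1/2}(1+|x_2|+|x_3|)^{-5/2}$, which is integrable. □

The corollary covers the average treatment effect, the variance of gains and the covariance of the potential outcomes. It requires no rate conditions on first-stage estimators. The term $\epsilon$ accommodates small violations of Assumption 1, including small direct effects of the measurements on treatment.

Under correct specification, Markov's inequality shows that $\{\theta\in\mathcal M_B:\Delta(P_n,P_\theta)\le C/(\alpha\sqrt n)\}$ contains the truth with probability at least $1-\alpha$. By Theorem 3, its image under each of these functionals is a confidence set of diameter $O(n^{-1/2})$.

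## 5 Conclusion

Exact side-specificity is unnecessary for identification under selection on potential outcomes. Two measurements with unknown nonlinear loadings identify the joint law and the selection rule whenever the product of the cross-loading bounds is below one, and the constant one cannot be improved. Under uniform bounds, this identification is stable enough to support estimation at the parametric rate.

The estimator in Section 4 establishes what is statistically attainable. Its computation and its limit distribution remain open, as does the sharp threshold for more than two sectors.

## A Additional results

### A.1 Positivity cannot replace Assumption 2

Assumption 2 controls the accumulated odds in Lemma 2. The following example shows that some such control is needed.

**Proposition 3** (Quadratic log-odds). *There are two observationally equivalent structures satisfying Assumptions 1, 3 and 4 with $\lambda_S=\lambda_Q=1/2$, in which the log-odds are quadratic and $Y$ has all exponential moments, but the average treatment effects have opposite signs.*

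*Proof.* Let $f(x)=\min(e^x,e^{3x})$ and $F(x)=\int_{-\infty}^xf$, so that $F\le f$. Let $\phi$ be the standard normal density. For $N>0$, put

$$
Y_1=2S+Q+2N,\qquad Y_0=S+2Q+N.
$$

Up to a common normalizing constant, give $(S,Q,N,D)$ the density $2f(s)f(q)\phi(y_1)$ on $\{D=1\}$ and $f(s)f(q)\phi(y_0)$ on $\{D=0\}$. The observed subdensities of $(S,Q,Y)$ are then proportional to

$$
f(s)f(q)\phi(y)1\{y>2s+q\},\qquad f(s)f(q)\phi(y)1\{y>s+2q\}.
$$

The bound $f(s)f(q)\le e^{2s+q-|s|}$ and its mirror image show that the total mass is finite, that $S,Q,N$ have finite means, and that $Y$ has all exponential moments.

The indices $g=(2y_1-y_0)/3$ and $h=(2y_0-y_1)/3$ equal $S+N$ and $Q$. Given $(D,\mathbf Y)$ with $g=u$, the measurement $S$ has density $f(s)1\{s<u\}/F(u)$. Hence Assumptions 1, 3 and 4 hold with

$$
b_\xi(s)=e^{i\xi s}\{1+i\xi F(s)/f(s)\},\qquad c_\xi(q)=e^{i\xi q}.
$$

The log-odds are $\log2+(y_0^2-y_1^2)/2$.

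The observed law is unchanged when $S$ is exchanged with $Q$ and $D$ with $1-D$. Therefore $\mathbb ES=\mathbb EQ$ and $\mathbb E[Y_1-Y_0]=\mathbb EN>0$. Making this exchange and also exchanging $Y_1$ with $Y_0$ gives an equivalent structure with effect $-\mathbb EN$. □

### A.2 Many sectors with one measurement per skill

Let $K\ge2$, $\mathbf Y\in[0,1]^K$ and $D\in\{1,\ldots,K\}$. We observe $(D,Y_D,S_1,\ldots,S_K)$. The index $g_j(\mathbf Y)$ can be read as a skill measured by $S_j$, and $g^{-1}$ as the unknown technology that maps skills into sectoral outcomes. The selection probabilities $p_d(\mathbf Y)=\mathbb P(D=d\mid\mathbf Y)$ need not be continuous or bounded away from zero.

**Theorem 4** (Multi-sector identification). *Fix $\lambda<1/2$. The law of $(D,\mathbf Y)$ is identified among the structures satisfying the following conditions.*

*(i) $D,S_1,\ldots,S_K$ are mutually independent given $\mathbf Y$, and every $p_d(\mathbf Y)$ is positive almost surely.*

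*(ii) Each $S_j$ has representers $b_{j,\xi}$, as in Assumption 3, for a regular index $g_j$ satisfying $\inf\partial_jg_j>0$ and $\sum_{k\ne j}|\partial_kg_j|\le\lambda\,\partial_jg_j$.*

*(iii) Some sector uses every skill: one row of the inverse Jacobian of $g$ has no zero entry at any point of $[0,1]^K$.*

*Proof.* Let $G_j(u,y_{-j})$ solve $g_j(y)=u$ for $y_j$. It is $\lambda$-Lipschitz in $y_{-j}$ for the maximum norm. By the contraction principle and the inverse function theorem, $g$ and each map $y\mapsto(y_d,g_{-d}(y))$ are diffeomorphisms of $\mathbb R^K$.

For two observationally equivalent structures, define

$$
\beta_{j,y}(\varphi)=\int\hat\varphi(\xi)\,\tilde{\mathbb E}[b_{j,\xi}(S_j)\mid\mathbf Y=y]\,d\xi,
$$

and define $\tilde\beta_{j,y}$ by interchanging the structures. These distributions have uniformly bounded order. Apply the Fourier calculation leading to (2), first to $\prod_jb_{j,\xi_j}$ and then to $b_{d,\xi_d}\prod_{j\ne d}\tilde b_{j,\xi_j}$. For $F(t,u_d,u_{-d})\in C_c^\infty$, this gives

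$$
\mathbb E[p_dF(Y_d,g(\mathbf Y))]=\tilde{\mathbb E}\big[\tilde p_d\,(\otimes_j\beta_{j,\mathbf Y})\{F(Y_d,\cdot)\}\big], \tag{7}
$$

$$
\tilde{\mathbb E}\big[\tilde p_d\,\beta_{d,\mathbf Y}\{F(Y_d,\cdot,\tilde g_{-d}(\mathbf Y))\}\big]
=\mathbb E\big[p_d\,(\otimes_{j\ne d}\tilde\beta_{j,\mathbf Y})\{F(Y_d,g_d(\mathbf Y),\cdot)\}\big]. \tag{8}
$$

*Supports.* Let $R$ be the smallest number in $[0,\infty]$ such that $|y_j-G_j(u,y_{-j})|\le R$ for all $j$, $\tilde\theta$-almost every $y$, and every $u\in\operatorname{supp}\beta_{j,y}$. Define $\tilde R$ symmetrically.

In (8), choose $F$ so that $F(y_d,u,\tilde g_{-d}(y))=\psi(y)\varphi(u)$, for arbitrary test functions $\psi$ and $\varphi$. The left side becomes $\tilde{\mathbb E}[\tilde p_d\psi(\mathbf Y)\beta_{d,\mathbf Y}(\varphi)]$. The right side vanishes if $\varphi$ vanishes on $g_d([0,1]^K)$. Using a countable dense family of test functions, $\beta_{d,y}$ is supported in this compact set for almost every $y$. Hence $R<\infty$, and likewise $\tilde R<\infty$.

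More precisely, the integrand on the right of (8) vanishes at $\mathbf Y=x$ unless $g_d(x)\in\operatorname{supp}\varphi$ and some $y\in\operatorname{supp}\psi$ satisfies

$$
y_d=x_d,\qquad \tilde g_j(y)\in\operatorname{supp}\tilde\beta_{j,x}\quad(j\ne d).
$$

For almost every $x$, such a $y$ obeys

$$
\tilde R\ge|x_j-\tilde G_j(\tilde g_j(y),x_{-j})|\ge|x_j-y_j|-\lambda\|x-y\|_\infty\quad(j\ne d).
$$

Thus $\|x-y\|_\infty\le\tilde R/(1-\lambda)$. With $u=g_d(x)$, it follows that

$$
|y_d-G_d(u,y_{-d})|\le\frac{\lambda}{1-\lambda}\tilde R .
$$

Both sides of (8) therefore vanish whenever this inequality fails throughout $\operatorname{supp}\psi\times\operatorname{supp}\varphi$. Covering the set where it fails by countably many open boxes gives $R\le\lambda\tilde R/(1-\lambda)$. The symmetric inequality also holds, and $\lambda/(1-\lambda)<1$. Hence $R=\tilde R=0$.

*Orders.* It follows that, almost surely,

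$$
\beta_{j,y}(\varphi)=\sum_{k=0}^{k_j(y)}a_{jk}(y)\varphi^{(k)}(g_j(y)),
$$

where the coefficients are bounded and measurable and $k_j(y)$ is the exact order. In (8), take $\varphi=1$ near $g_d([0,1]^K)$. The left side is $\tilde{\mathbb E}[\tilde p_d\psi a_{d0}]$. The right side is $\tilde{\mathbb E}[\tilde p_d\psi]$, by the same Fourier calculation with $S_d$ omitted. So $a_{d0}=1$ almost surely for every $d$.

Let $N$ be the essential supremum of $\sum_jk_j(y)$ under $\tilde\theta$, and suppose $N\ge1$. Let $d$ be the row in (iii) for $g$, and let $W$ be the $d$th component of $g^{-1}$. In (7), take

$$
F(t,u)=\psi(u)\{W(u)-t\}^N,
$$

cut off outside a neighborhood of $t\in[0,1]$. The left side is zero. Since $F(y_d,\cdot)$ vanishes to order $N$ at $g(y)$, the right side is

$$
N!\;\tilde{\mathbb E}\Big[\tilde p_d\,\psi(g(\mathbf Y))\,1\Big\{\sum_jk_j=N\Big\}\prod_ja_{j,k_j}\,\{\partial_jW(g(\mathbf Y))\}^{k_j}\Big].
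$$

By (iii), the factor multiplying $\psi$ is nonzero with positive probability. Since $\psi$ is arbitrary and $g$ is injective, this is a contradiction.

Thus $N=0$, and every $\beta_{j,y}$ is the unit mass at $g_j(y)$. Equation (7) now states that $(D,g(\mathbf Y))$, and hence $(D,\mathbf Y)$, has the same law under both structures. □
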